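\documentclass[12pt,a4paper]{article}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Learning to Stop at the Right Temperature:\\ Regret and Stability under Entropy Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze the martingale loss method of \cite{dai2024} for entropy-regularized optimal stopping, with a critic that is linear in arbitrary bounded features and is trained on sample paths. Under an explicit cooling schedule, its regret over $N$ episodes is of order $\sqrt N+N\ep$, where $\ep$ is the approximation error of the features. The time step, the horizon and the penalty factor enter only through logarithms. The underlying Markov process is arbitrary, and the result extends to Dynkin games. We then show that a single set of $n$ paths can be reused at every date, again at a logarithmic cost in the number of dates. For this form of the method we identify a critical temperature, of order $\ep+n^{-1/2}$ per unit of penalty up to logarithms. Just above it the learned policy is nearly optimal. Just below it the policy can lose a fixed fraction of the value, even in a three-state problem whose value function the critic represents exactly. Randomization thus stabilizes learning in a setting where there is nothing to explore.

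~\\\textbf{Keywords:} Optimal stopping, reinforcement learning, regret, temperature parameter, function approximation, Dynkin games.
\end{abstract}

\section{Introduction}

An optimal stopping problem with unknown dynamics, or with many state variables, is usually solved by fitting a value function to sample paths. The function fitted at one date determines a stopping decision, and that decision changes the data used at every earlier date. Errors therefore feed back. The feedback matters most near the continuous-time limit, where the number of dates is large.

\cite{dai2024} bring this problem into the reinforcement learning (RL) framework of \cite{wang2020}. They cap the stopping intensity by a penalty factor $K$, randomize the resulting binary control, and reward its entropy with a temperature parameter $\lambda$. The policy is then a logistic function of the critic, and the critic is trained by the martingale loss (ML) or the TD(0) method of \cite{jia2022}. Their convergence theorem assumes exact policy evaluation. They leave open a fuller convergence and regret analysis, as well as the choice of $\lambda$.

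Behind these questions lies a more basic one. The state of a stopping problem is uncontrolled, and the algorithms of \cite{dai2024} observe each path up to the horizon $T$. Randomizing the decision produces no additional data, and it biases the value. Why, then, should one randomize at all?

This paper answers these questions for critics that are linear in a given set of features. The relevant parameter is $\eta=\lambda/K$. Let $\ep$ be the error with which the features approximate the regularized continuation value at a single date. In the following summary we suppress logarithms and the conditioning of the features.

First, we prove a regret bound (Theorem \ref{thm:regret}). Suppose the ML algorithm takes one gradient step per path and cools as $\eta_n\asymp \ep+n^{-1/2}$. Then its regret over $N$ episodes is of order $\sqrt N+N\ep$. The dependence on $K$, $T$ and the number of dates $L$ is logarithmic, and nothing is assumed about the transition law. The theorem also covers two-player stopping games, which \cite{dai2024} use to treat transaction costs.

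Second, we prove the corresponding bound when one set of $n$ paths is used at all dates (Theorem \ref{thm:batch}). The algorithm is then a single backward sweep of least squares regressions, a smoothed version of the method of \cite{longstaff2001}. If $\eta\gtrsim\ep+n^{-1/2}$, the critic has error of order $\ep+n^{-1/2}$ at every date, and the policy has loss of order $\eta$. The number of fitted parameters may be far larger than the number of paths.

Third, we show that this threshold cannot be lowered by more than logarithmic factors (Theorem \ref{thm:cold}). Below it, the same sweep can amplify an error by a factor exponential in $KT$. The choice of ML also matters: TD(0) can amplify the approximation error by $\sqrt L$ at the temperatures at which ML does not (Proposition \ref{prop:td}).

Two ideas drive the proofs. A critic error $e$ changes the expected regularized return by $O(e^2/\eta)$ \emph{per unit of stopping probability}. Since a path stops only once, these changes do not accumulate over the dates. This suffices when paths are fresh. When paths are reused, a uniform law of large numbers would have to cover the parameters of all $L$ dates. We use instead that the logistic policy is holomorphic, and prove a general result on fixed points of averages of random holomorphic maps in which the dimension appears only through its logarithm (Theorem \ref{thm:fixed}).

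This work is closest to the literature on exploratory stopping. \cite{dong2024}, \cite{dai2024} and \cite{chee2026a,chee2026b} bound the regularization bias and prove factorial convergence of policy iteration with exact evaluation. \cite{dianetti2024} develop a singular control formulation.\footnote{A penalty that grows along the iterations is studied in \emph{Increasing-cap policy iteration for multidimensional optimal stopping}, arXiv:2612.36162.} Our subject is the effect of approximation and sampling errors, which is what places a lower limit on the temperature.

A second related strand is regression Monte Carlo. The error bounds of \cite{egloff2005} and \cite{zanger2013} for the Longstaff--Schwartz algorithm grow exponentially in $L$; see \cite{belomestny2020} for the consequences in continuous time and \cite{zanger2020} for the reuse of paths. For one-step methods, the bounds of \cite{tsitsiklis1999,tsitsiklis2001} and \cite{bhandari2021} are polynomial in the number of dates or in the effective horizon. So are those of \cite{bayer2021} for backward optimization of randomized policies. Our dependence on $L$ is logarithmic. In exchange, we measure the approximation error in $L^p$, with $p$ logarithmic in $KT$, and for the regularized value function.

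The second-order effect of regularization has precedents. Policy iteration is Newton's method \citep{puterman1979}, and its regularized version converges quadratically near the optimum \citep{cen2022}. \cite{grill2019} exploit this smoothness for planning, and \cite{foster2025} use regularization to control error amplification with linear value functions. What we add is that for stopping the estimate is free of the horizon, that it survives the reuse of data, and that the temperature it requires is necessary.

Section \ref{sec:setting} formulates the problem. Section \ref{sec:algorithms} presents the algorithms and their guarantees, Section \ref{sec:sharp} gives the lower bounds, and Section \ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Exploratory stopping in finite time horizon}\label{sec:setting}

Fix dates $t_l=l\Delta t$, $l=0,\dots,L$, with $T=L\Delta t$. Let $X=(X_0,\dots,X_L)$ be a Markov chain on an arbitrary measurable space, with unknown transition kernels and natural filtration $(\F_l)$. It may be a diffusion observed on the grid, or the history of a non-Markovian process. The payoffs $g_l$ are measurable functions with values in $[0,1]$. We also write $g_l$ for $g_l(X_l)$, and similarly for other functions of the state. The Euclidean norm is $|\cdot|$ and the $L^q(\Prob)$ norm is $\|\cdot\|_q$.

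\subsection{Penalized stopping problems and games}

Fix a penalty factor $0<K\le 1/\Delta t$ and put
\[
\rho=K\Delta t\in(0,1],\qquad \ell=\log(e+KT).
\]
A policy is an adapted process $\pi=(\pi_l)_{l<L}$ with values in $[0,1]$. It stops at date $l$ with conditional probability $\rho\pi_l$. Its expected payoff is
\[
J(\pi)=\E\bigg[\sum_{j=0}^{L-1}R_{0,j}\,\rho\pi_jg_j+R_{0,L}\,g_L\bigg],\qquad
R_{l,j}=\prod_{l\le i<j}(1-\rho\pi_i).
\]

To include games, we assign each date to a maximizer ($\iota_l=1$) or a minimizer ($\iota_l=-1$). A Dynkin game with bounded obstacles is obtained by listing every date twice, once for each player, which doubles $L$ and $T$. Write $J(\pi,\pi')$ for the payoff when the maximizer follows $\pi$ and the minimizer follows $\pi'$. The loss of a policy is
\[
\Gap(\pi)=\sup_{\pi'}J(\pi',\pi)-\inf_{\pi'}J(\pi,\pi').
\]
For a stopping problem all $\iota_l=1$, and $\Gap(\pi)=\sup_{\pi'}J(\pi')-J(\pi)$. If moreover $K=1/\Delta t$, the supremum is the optimal stopping value $\sup_\tau\E[g_\tau]$ on the grid. The loss contains no entropy term.

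\subsection{RL formulation}

Let $H(q)=-q\log q-(1-q)\log(1-q)$, $S(z)=\log(1+e^z)$ and $\sigma(z)=S'(z)=1/(1+e^{-z})$. Given $\lambda>0$, put $\eta=\lambda/K$, so that $\rho\eta=\lambda\Delta t$. We call $\eta$ the temperature. The regularized return of a policy is
\begin{equation}\label{eq:return}
Y_L^\pi=g_L,\qquad
Y_l^\pi=\rho\big[\pi_lg_l+\iota_l\eta H(\pi_l)\big]+(1-\rho\pi_l)Y^\pi_{l+1}.
\end{equation}
The regularized value and continuation value are given by $V_L^\eta=g_L$ and
\begin{equation}\label{eq:dp}
C_l^\eta(x)=\E\big[V^\eta_{l+1}(X_{l+1})\mid X_l=x\big],\qquad
V_l^\eta=C_l^\eta+\rho\,\iota_l\eta\, S\Big(\frac{g_l-C_l^\eta}{\iota_l\eta}\Big).
\end{equation}
If all payoffs vanish, then $C_l^\eta=\eta b_l$, where
\[
b_{L-1}=0,\qquad b_{l-1}=b_l+\rho\,\iota_lS(-\iota_lb_l).
\]
These numbers are known to the agent, who therefore only has to learn $U_l^\eta=C_l^\eta-\eta b_l$.

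\begin{lemma}\label{lem:entropy}
\begin{enumerate}
\item[(i)] For every policy, path and date $l$, we have $\sum_{j=l}^{L-1}R_{l,j}\,\rho H(\pi_j)\le\log(1+KT)$.
\item[(ii)] For all $\eta,\eta'>0$, we have $|b_l|\le\ell$, $\;0\le U_l^\eta\le1$ and $|U_l^\eta-U_l^{\eta'}|\le2\ell|\eta-\eta'|$.
\end{enumerate}
\end{lemma}

By (i), regularization changes the value by at most $(\lambda/K)\log(1+KT)$. The bound in \cite{dai2024} is $\lambda T\log2$. Thus it is $\lambda/K$, and not $\lambda$, that has to be small.

\section{Reinforcement learning algorithms}\label{sec:algorithms}

\subsection{Linear critics}

Let $\phi_l$ be a measurable feature map into $\R^m$ with $|\phi_l|\le1$. Examples are basis functions and the last hidden layer of a fixed neural network. We allow a weight decay $\omega\in[0,1]$, and let $\mu\in(0,1]$ satisfy
\[
\Sigma_l:=\E[\phi_l\phi_l^\top]+\omega I\succeq\mu I,\qquad l<L.
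\]
If $\omega>0$, then $\mu=\omega$ is always permitted. For $\theta=(\theta_0,\dots,\theta_{L-1})$ write $\|\theta\|=\max_l|\theta_l|$. At temperature $\eta$, the critic and its policy are
\begin{equation}\label{eq:policy}
f_l^\theta=\eta b_l+\theta_l^\top\phi_l,\qquad
\pi_l^\theta=\sigma\Big(\frac{g_l-f_l^\theta}{\iota_l\eta}\Big),
\end{equation}
and $Y^\theta$ denotes the return of $\pi^\theta$.

The benchmark is the fit that regression would produce if it were given the true continuation value. Its coefficients and its error are
\begin{equation}\label{eq:eps}
\theta_l^\eta=\Sigma_l^{-1}\E[\phi_lU_l^\eta],\qquad
\ep(\eta)=\max_{l<L}\big\|(\theta_l^\eta)^\top\phi_l-U_l^\eta\big\|_p,\qquad
p=\log_2\frac{1200(1+KT)}{\sqrt\mu}.
\end{equation}
We will often use the following consequence of the Cauchy--Schwarz inequality, valid for real or complex $Z$:
\begin{equation}\label{eq:bessel}
\big|\Sigma_l^{-1/2}\E[\phi_lZ]\big|\le\|Z\|_2 .
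\end{equation}
In particular, $\|\theta^\eta\|\le\mu^{-1/2}$.

The next lemma says that errors well below the temperature are damped when they are fed back, however many dates contribute to them.

\begin{lemma}[Stability]\label{lem:stable}
Suppose that $r>0$, $\;4\ep(\eta)\le r\le\sqrt\mu\,\eta/200$ and $\|\theta-\theta^\eta\|\le r$. Then
\begin{equation}\label{eq:damp}
\max_{l<L}\big\|\E[Y^\theta_{l+1}\mid\F_l]-C_l^\eta\big\|_2\le\frac{\sqrt\mu\,r}{11},
\end{equation}
and $\Gap(\pi^\theta)\le3\ell\eta$.
\end{lemma}

\subsection{Regret}

The martingale loss of a path is $\frac12\sum_l(Y_{l+1}-f_l^\theta)^2$. With the returns held fixed and weight decay added, its negative gradient in $\theta_l$ is
\begin{equation}\label{eq:G}
G_l(X,\theta;\eta)=\phi_l(X_l)\big(Y_{l+1}^\theta-f_l^\theta(X_l)\big)-\omega\theta_l .
\end{equation}

\begin{algo}[Stochastic gradient ML]\label{alg:sgd}
Set $\theta^0=0$. In episode $n=0,1,\dots$, play the policy $\pi^n$ of the critic $f^n$ given by \eqref{eq:policy} with $(\theta^n,\eta_n)$. Observe an independent path $X^n$ up to date $L$, and set
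\[
\theta_l^{n+1}=\theta_l^n+\alpha_nG_l(X^n,\theta^n;\eta_n),\qquad l<L.
\]
\end{algo}

An update takes $O(mL)$ operations. Apart from the form of the critic and the cooling, this differs from the offline ML algorithm of \cite{dai2024} in two respects. The critic represents the continuation value, which is the quantity that determines the optimal policy when $\Delta t>0$. Also, the survival factor is restarted from one at each date, so the $l$-th term of the loss does not carry the weight $R_{0,l}^2$.

\begin{theorem}[Regret]\label{thm:regret}
There is an absolute constant $c_0$ with the following property. Let $N\ge1$, $\delta\in(0,1)$ and $\ep\ge\sup_{\eta>0}\ep(\eta)$. Run Algorithm \ref{alg:sgd} with
\[
\alpha_n=\frac{2200\,\ell}{\mu^2(n_0+n)},\qquad
\eta_n=\frac{800\,\ep}{\sqrt\mu}+\frac{400}{\mu}\sqrt{\frac{n_0}{n_0+n}},\qquad
n_0=\frac{c_0\ell^3}{\mu^4}\log\frac{2LN}{\delta}.
\]
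With probability at least $1-\delta$, for all $n<N$,
\[
\max_{l<L}\|f_l^n-C_l^{\eta_n}\|_p\le\eta_n,\qquad \Gap(\pi^n)\le3\ell\eta_n .
\]
On this event,
\begin{equation}\label{eq:regret}
\sum_{n<N}\Gap(\pi^n)\le2400\,\ell\Big(\frac{\sqrt{n_0N}}{\mu}+\frac{N\ep}{\sqrt\mu}\Big).
\end{equation}
\end{theorem}

Here and below, the norm of a learned critic and the loss of a learned policy refer to a new path, with the training data held fixed. Neither the dimension of the state nor $m$ appears in \eqref{eq:regret}, except through $\mu$ and $\ep$. No algorithm improves on the order $\sqrt N$, since the case $L=1$ contains the classical problem of choosing between a sure payoff $1/2$ and a coin with mean $1/2\pm1/(4\sqrt N)$.

\begin{remark}
The quantities $\mu$ and $\ep$ need not deteriorate as $\Delta t\to0$ and $K\to\infty$. Consider an American put with unit strike, on one stock or on a geometric average of stocks, in a Black--Scholes market with a nonnegative interest rate. The logarithm $Z$ of the underlying is a Brownian motion with drift. Start it from the density $q(z)=e^{-|z|}/2$. The derivative of the payoff is bounded by $2q$, and $C_l^\eta(z)$ is a supremum of expected returns over policies adapted to the increments of $Z$. Since $q(z+y)\le e^{|y|}q(z)$, it follows that $|\partial_zC_l^\eta|\le cq$ and that $Z_t$ has density at least $q/c$, where $c$ depends only on $T$ and the market parameters. With $\omega=0$, the indicators of $m$ intervals of equal $q$-mass therefore give $\mu=1/(cm)$ and $\ep(\eta)\le c/m$ for all $\eta$, $K$ and $\Delta t$.
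\end{remark}

\subsection{Learning from a single set of paths}

Suppose now that only $n$ independent paths $X^1,\dots,X^n$ are available. The stationary points of the ML iteration on these data solve $\sum_iG_l(X^i,\theta;\eta)=0$ for all $l$. Since $Y_{l+1}^\theta$ depends only on $\theta_{l+1},\dots,\theta_{L-1}$, these equations can be solved in one sweep.

\begin{algo}[Least squares ML]\label{alg:ls}
Set $Y_L^i=g_L(X_L^i)$. For $l=L-1,\dots,0$, let $\hat\theta_l$ minimize
\[
\frac1n\sum_{i=1}^n\big(Y_{l+1}^i-\eta b_l-\theta_l^\top\phi_l(X_l^i)\big)^2+\omega|\theta_l|^2 .
\]
Define $\hat f_l$ and $\hat\pi_l$ by \eqref{eq:policy}, and compute $Y_l^i$ on each path by \eqref{eq:return}.
\end{algo}

For a stopping problem with $K=1/\Delta t$ and $\omega=0$, formally setting $\eta=0$ gives the Longstaff--Schwartz algorithm.

\begin{theorem}[Reuse of paths]\label{thm:batch}
There is an absolute constant $c_1$ with the following property. Let $\delta\in(0,1)$ and $s_n=\mu^{-3/2}\sqrt{\log(2mLn/\delta)/n}$. Suppose that
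\begin{equation}\label{eq:warm}
\frac{c_1}{\sqrt\mu}\big(\ep(\eta)+s_n\big)\le\eta\le\frac1\ell .
\end{equation}
Then, with probability at least $1-\delta$, every minimizer in Algorithm \ref{alg:ls} is unique, and
\[
\max_{l<L}\|\hat f_l-C_l^\eta\|_p\le2\ep(\eta)+c_1s_n,\qquad\Gap(\hat\pi)\le3\ell\eta .
\]
\end{theorem}

Thus $L$ successive regressions at most double the approximation error of one regression. Each decision along a training path depends on the future of that same path, through the fitted coefficients. The theorem shows that this dependence is harmless even when $L$ is much larger than $n$.

\section{Sharpness}\label{sec:sharp}

In this section all $\iota_l=1$ and $\omega=0$. The critic is an affine function of a real state, so the offset $\eta b_l$ plays no role. Any penalty factor $K\le1/\Delta t$ is allowed.

\subsection{Temperature parameter}

Let $X_0$ be uniform on $\{-1,0,1\}$. The state $-1$ is absorbing, and the states $0$ and $1$ are exchanged at every step. The features are $(1,x)/\sqrt2$, so $\mu=1/3$. Before maturity the payoff is deterministic and increasing:
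\[
g_l=\tfrac12-k_l,\qquad k_l=\tfrac12e^{-Kt_l/28}.
\]
At maturity the payoff is $1/2$ in the states $0$ and $1$. For the state $-1$ we consider two cases.
\begin{enumerate}
\item[(a)] The payoff is $0$ or $1$ according to a fair coin, which is appended to the state at date $L$. Every $C_l^\eta$ is constant, so $\ep(\eta)=0$.
\item[(b)] The payoff is $1/2+w$ for a number $w\in(0,1/2]$. Then $C^\eta_l(0)=C^\eta_l(1)\le C^\eta_l(-1)\le C^\eta_l(0)+w$, which gives $\ep(\eta)\le w$.
\end{enumerate}
In both cases it is optimal to wait until maturity.

\begin{theorem}[Failure below the critical temperature]\label{thm:cold}
There is an absolute constant $n_1$ with the following property. Let
\[
7e^{-KT/28}\le w\le\frac12,\qquad 0<\eta\le\frac{w}{64\log(192KT/w)} .
\]
Assume $n_1\le n\le1/(100w^2)$ in case (a), and $n\ge n_1$ in case (b). Then Algorithm \ref{alg:ls} has $\Gap(\hat\pi)\ge1/4$ with probability at least $1/3$.
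\end{theorem}

In case (a), take $w=1/(10\sqrt n)$, which is allowed whenever $n_1\le n\le e^{KT/14}/4900$. At a temperature that exceeds $n^{-1/2}$ by a logarithmic factor, Theorem \ref{thm:batch} gives a loss of order $n^{-1/2}$ up to logarithms. At a temperature that falls short of $n^{-1/2}$ by a logarithmic factor, half of the value is lost with probability at least $1/3$. Case (b) shows in the same way that the term $\ep(\eta)$ in \eqref{eq:warm} is needed, however many paths are used. For well-conditioned features, the lowest safe temperature parameter is therefore
\[
\lambda\asymp K\big(\ep+n^{-1/2}\big)
\]
up to logarithms, unless the errors are already exponentially small in $KT$.

\subsection{Comparison with TD(0)}

The TD(0) method replaces the return after the next date by the critic. With infinitely many paths, its fixed point $f^{\rm TD}$ is computed backward. The function $f^{\rm TD}_{L-1}$ is the regression of $g_L$ on $\phi_{L-1}$, and $f_l^{\rm TD}$ is the regression on $\phi_l$ of
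\[
f_{l+1}^{\rm TD}+\rho\eta\, S\big((g_{l+1}-f^{\rm TD}_{l+1})/\eta\big).
\]
It is known that TD(0) can fit much worse than Monte Carlo evaluation \citep{bertsekas1995}. Entropy regularization does not repair this.

\begin{proposition}\label{prop:td}
For every $L\ge16$ there is a four-state stopping problem with two features, $\mu=1/4$ and $\sup_\eta\ep(\eta)\le2/\sqrt L$, such that $\|f_0^{\rm TD}-C_0^\eta\|_2\ge1/5$ for all $0<\eta\le1/(2\ell)$.
\end{proposition}

\section{Conclusions}\label{sec:conclusion}

Entropy regularization turns the feedback of critic errors into a second-order effect, and in a stopping problem this effect does not grow with the number of dates. This yields square-root regret for the ML algorithm, permits the reuse of one set of paths, and determines the temperature: $\lambda/K$ should be kept just above the error of a single regression.

The results have limits. The critics are linear, so networks with trained hidden layers are not covered. The bounds are informative only when $\ep$ is small compared with $\sqrt\mu/\ell$. The constants and the powers of $\mu$ have not been optimized and are too large to serve as practical settings. The necessity of the temperature is proved for Algorithm \ref{alg:ls} only. Finally, as in \cite{dai2024}, paths are observed up to the horizon. If stopping ends the observation, exploration becomes a real issue, and we do not know the optimal regret.

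\appendix

\section{Proofs of statements}

\subsection{Proof of Lemma \ref{lem:entropy}}

For $q\in[0,1]$ and $y\in\R$, let $D(q,y)=S(y)-qy-H(q)$. This is the relative entropy of the Bernoulli law $q$ with respect to the Bernoulli law $\sigma(y)$. It is nonnegative and vanishes at $q=\sigma(y)$. With $y_l=(g_l-C_l^\eta)/(\iota_l\eta)$, equation \eqref{eq:dp} gives
\[
\rho\big[qg_l+\iota_l\eta H(q)\big]+(1-\rho q)C_l^\eta=V_l^\eta-\rho\,\iota_l\eta D(q,y_l).
\]
Backward induction in \eqref{eq:return} now yields, for every policy,
\begin{equation}\label{eq:identity}
\E[Y_l^\pi\mid\F_l]=V_l^\eta-\E\bigg[\sum_{j=l}^{L-1}R_{l,j}\,\rho\,\iota_j\eta D(\pi_j,y_j)\,\bigg|\,\F_l\bigg].
\end{equation}

(i) Denote the sum by $B_l$, with $B_L=0$. Since $D(\pi_l,-B_{l+1})\ge0$,
\[
B_l=B_{l+1}+\rho\big[H(\pi_l)-\pi_lB_{l+1}\big]\le B_{l+1}+\rho S(-B_{l+1}).
\]
As $\rho\le1$, we get $e^{B_l}\le e^{B_{l+1}}(1+e^{-B_{l+1}})^\rho\le e^{B_{l+1}}+\rho$. Hence $e^{B_l}\le1+\rho L=1+KT$.

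(ii) By \eqref{eq:identity}, $\eta b_l$ is the expected return of the policy $\sigma(y_j)$ when all payoffs vanish. So $|b_l|\le\ell$ by (i). In \eqref{eq:dp}, $V_l^\eta$ is nondecreasing in $g_l$ and in $C_l^\eta$, and it increases by one if both do. Comparison with $g\equiv0$ and $g\equiv1$ gives $0\le U_l^\eta\le1$.

Finally, let $\pi$ be the policy $\sigma(y_j)$ for temperature $\eta$ at the maximizer's dates, and the corresponding policy for $\eta'$ at the minimizer's dates. By \eqref{eq:identity}, $\E[Y^\pi_{l+1}\mid\F_l]$ is at least $C_l^\eta$ when computed at temperature $\eta$, and at most $C_l^{\eta'}$ when computed at temperature $\eta'$. By (i), the two returns differ by at most $\ell|\eta-\eta'|$. Exchanging $\eta$ and $\eta'$ gives $|C_l^\eta-C_l^{\eta'}|\le\ell|\eta-\eta'|$, and the claim follows from $|b_l|\le\ell$. \qed

\subsection{Proof of Lemma \ref{lem:stable}}\label{app:stable}

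We prove \eqref{eq:damp} for \emph{complex} $\theta$, as this is needed for Theorem \ref{thm:batch}. The functions $S$, $\sigma$ and $h(z)=S(z)-z\sigma(z)$ are holomorphic near the strip $|\operatorname{Im}z|\le1$, and $h(z)=H(\sigma(z))$ for real $z$. Put $z_j=(g_j-f_j^\theta)/(\iota_j\eta)$, which lies in the strip because $r\le\eta$. Define $Y^\theta$ by \eqref{eq:return}, with $\sigma(z_j)$ and $h(z_j)$ in place of $\pi_j$ and $H(\pi_j)$. The derivation of \eqref{eq:identity} is algebraic, so that identity remains true with $D(\pi_j,y_j)$ replaced by $\mathcal D(z_j,y_j)$, where
\begin{equation}\label{eq:D}
\mathcal D(z,y)=S(y)-\sigma(z)y-h(z)=\int_y^z\big(\sigma(z)-\sigma(v)\big)\,dv=\int_y^z(v-y)\sigma'(v)\,dv .
\end{equation}

\emph{Step 1: scalar estimates.} Let $z$ lie in the strip and put $a=\operatorname{Re}z$. Since $\cos1\ge1/2$,
\[
|1+e^z|\ge1+e^a/2,\qquad |1+e^z|^2\ge1+e^a+e^{2a}\ge\tfrac34(1+e^a)^2 .
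\]
The first inequality gives $|1-\sigma(z)|\le1-\sigma(a)/2$. Therefore
\begin{equation}\label{eq:scalar}
|1-\rho\sigma(z)|\le1-\tfrac\rho2\sigma(a),\qquad
|\sigma(z)|\le\tfrac2{\sqrt3}\sigma(a),\qquad
|\sigma'(z)|\le\tfrac43\sigma'(a).
\end{equation}
With $q=\sigma(-|a|)$, we have $|a|\sigma'(a)\le-q\log q$ and $\sigma'(a)\le-(1-q)\log(1-q)$. Hence $(|a|+1)\sigma'(a)\le h(a)$. Integrating $h'(v)=-v\sigma'(v)$ from $a$ to $z$ gives
\begin{equation}\label{eq:h}
|h(z)|\le\tfrac73h(a).
\end{equation}
If $|z-y|\le1$ with $y$ real, then $|\sigma'(v)|\le\frac43\sigma(\operatorname{Re}v)\le\frac43e\,\sigma(a)$ on the segment from $y$ to $z$. The two integrals in \eqref{eq:D} thus give
\begin{equation}\label{eq:Dbound}
|\mathcal D(z,y)|\le3|z-y|\ \text{ always},\qquad
|\mathcal D(z,y)|\le2\sigma(a)|z-y|^2\ \text{ if }|z-y|\le1 .
\end{equation}

\emph{Step 2: summation along a path.} Let $q_j=\sigma(\operatorname{Re}z_j)$ and $\bar R_{l,j}=\prod_{l\le i<j}(1-\rho q_i/2)$. By \eqref{eq:scalar} and telescoping,
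\begin{equation}\label{eq:once}
|R_{l,j}|\le\bar R_{l,j}\le1,\qquad\sum_{j=l}^{L-1}\bar R_{l,j}\,\rho q_j=2(1-\bar R_{l,L})\le2 .
\end{equation}
Lemma \ref{lem:entropy}(i), with $\rho/2$ in place of $\rho$, gives $\sum_j\bar R_{l,j}\rho H(q_j)\le2\ell$. With \eqref{eq:scalar} and \eqref{eq:h}, this proves a bound that we record for later use:
\begin{equation}\label{eq:Ybound}
|Y_l^\theta|\le3+5\ell\eta .
\end{equation}

Let $a_j=(\theta_j^\eta)^\top\phi_j-U_j^\eta$. Then $\eta|z_j-y_j|=|f_j^\theta-C_j^\eta|\le r+|a_j|$. Apply the second bound of \eqref{eq:Dbound} where $|a_j|\le r$ and the first bound elsewhere:
\begin{equation}\label{eq:local}
\eta|\mathcal D(z_j,y_j)|\le\frac{8r^2}{\eta}\,q_j+6|a_j|\ind_{\{|a_j|>r\}} .
\end{equation}
Since $\|a_j\|_p\le r/4$, we have $\|a_j\ind_{\{|a_j|>r\}}\|_2\le r(\|a_j\|_p/r)^{p/2}\le2^{-p}r$. By \eqref{eq:once} and the choice of $p$,
\begin{equation}\label{eq:sum}
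\bigg\|\sum_{j=l}^{L-1}|R_{l,j}|\,\rho\eta|\mathcal D(z_j,y_j)|\bigg\|_2
\le\frac{16r^2}{\eta}+6KT\,2^{-p}r\le\frac{17\sqrt\mu\,r}{200}\le\frac{\sqrt\mu\,r}{11}.
\end{equation}
Conditioning \eqref{eq:identity} at date $l+1$ on $\F_l$ now proves \eqref{eq:damp}.

\emph{Step 3: the loss.} Let $\theta$ be real. Let $\pi$ agree with $\pi^\theta$ at the maximizer's dates and be arbitrary at the others. In \eqref{eq:identity}, the minimizer's terms can only increase the expected return. We still have $\sum_jR_{0,j}\rho\pi_j\le1$. So \eqref{eq:local} bounds the expected sum of the maximizer's terms by the right-hand side of \eqref{eq:sum}, which is at most $\eta/2$. By Lemma \ref{lem:entropy}(i), $|J(\pi)-\E Y_0^\pi|\le\ell\eta$. Hence
\[
\inf_{\pi'}J(\pi^\theta,\pi')\ge\E V_0^\eta-\ell\eta-\eta/2 .
\]
Symmetrically, $\sup_{\pi'}J(\pi',\pi^\theta)\le\E V_0^\eta+\ell\eta+\eta/2$. As $\ell\ge1$, we obtain $\Gap(\pi^\theta)\le3\ell\eta$. \qed

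\subsection{Proof of Theorem \ref{thm:regret}}

Put $r_n=\sqrt\mu\,\eta_n/200$, so that $r_n\ge4\ep$. Let $\nu$ be the first $n$ with $\|\theta^n-\theta^{\eta_n}\|>r_n$. It suffices to prove that $\Prob(\nu<N)\le\delta$. Indeed, for $n<\nu$ the error of the critic is at most $r_n+\ep\le\eta_n$, and Lemma \ref{lem:stable} bounds the loss. Summing with $\sum_{n<N}(n_0+n)^{-1/2}\le2\sqrt N$ gives \eqref{eq:regret}.

Write $\bar n=n_0+n$. For $c_0$ large we have $\alpha_n\le1/2$, so $\alpha_n\Sigma_l\preceq I$. Moreover,
\begin{equation}\label{eq:slow}
\frac{\eta_{n+1}^2}{\eta_n^2}\ge\frac{\bar n}{\bar n+1}\ge1-\frac1{\bar n},\qquad
0\le\eta_n-\eta_{n+1}\le\frac{\eta_n}{2\bar n},\qquad
\alpha_n\mu\ge\frac4{\bar n}.
\end{equation}

Fix a date $l$, and write $\Sigma=\Sigma_l$ and $\Delta_n=\theta_l^n-\theta_l^{\eta_n}$. Let $\E_n$ denote expectation given the episodes before $n$. By \eqref{eq:eps} and \eqref{eq:G},
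\[
\E_nG_l(X^n,\theta^n;\eta_n)=-\Sigma\Delta_n+\E_n\big[\phi_l\,(Y_{l+1}^{\theta^n}-C_l^{\eta_n})\big].
\]
Let $\xi_n=(G_l-\E_nG_l)\ind_{\{n<\nu\}}$. For $n<\nu$ we then have
\[
\Delta_{n+1}=(I-\alpha_n\Sigma)\Delta_n+\alpha_n\Sigma^{1/2}w_n+\alpha_n\xi_n,
\]
where
\[
w_n=\Sigma^{-1/2}\E_n\big[\phi_l\,(Y_{l+1}^{\theta^n}-C_l^{\eta_n})\big]
+\alpha_n^{-1}\Sigma^{-3/2}\E\big[\phi_l\,(U_l^{\eta_n}-U_l^{\eta_{n+1}})\big].
\]
By \eqref{eq:bessel} and Lemma \ref{lem:stable}, the first term has norm at most $\sqrt\mu\,r_n/11$. By \eqref{eq:bessel}, Lemma \ref{lem:entropy}(ii) and \eqref{eq:slow}, the second has norm at most $\ell\eta_n/(\alpha_n\mu\bar n)=\sqrt\mu\,r_n/11$.

Define $\zeta_0=0$ and $\zeta_{n+1}=(I-\alpha_n\Sigma)\zeta_n+\alpha_n\xi_n$, and put $x_n=\Delta_n-\zeta_n$.

\emph{Step 1: the drift.} We claim that $|x_n|\le r_n/2$ for $n\le\nu$. This holds at $n=0$, since $|x_0|=|\theta_l^{\eta_0}|\le\mu^{-1/2}\le r_0/2$. Suppose it holds at some $n<\nu$, and put $v=\Sigma^{1/2}x_n$. Then $x_{n+1}=x_n-\alpha_n\Sigma^{1/2}(v-w_n)$. Using $\alpha_n\Sigma\preceq I$,
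\begin{align*}
|x_{n+1}|^2&\le|x_n|^2-2\alpha_nv^\top(v-w_n)+\alpha_n|v-w_n|^2
=|x_n|^2-\alpha_n|v|^2+\alpha_n|w_n|^2\\
&\le(1-\alpha_n\mu)\frac{r_n^2}4+\alpha_n\mu\frac{4r_n^2}{121}
\le\Big(1-\frac{\alpha_n\mu}2\Big)\frac{r_n^2}4\le\frac{r_{n+1}^2}4 .
\end{align*}
The last step uses \eqref{eq:slow}.

\emph{Step 2: the noise.} For $n<\nu$ we have $|Y_{l+1}^{\theta^n}|\le1+\ell\eta_n$ and $|f_l^n|\le\ell\eta_n+\mu^{-1/2}+r_n$. Hence $|\xi_n|\le M_n:=4\mu^{-1/2}+6\ell\eta_n$. Thus $\zeta_n$ is a sum of martingale differences with deterministic bounds whose squares add up to $v_n$, where
\[
v_0=0,\qquad v_{n+1}=(1-\alpha_n\mu)^2v_n+\alpha_n^2M_n^2 .
\]
By \eqref{eq:slow}, $\alpha_{n+1}M_{n+1}^2\ge(1-2/\bar n)\alpha_nM_n^2\ge(1-\alpha_n\mu/2)\alpha_nM_n^2$. Induction gives $v_n\le2\alpha_nM_n^2/\mu$. Since $\bar n\eta_n^2\ge400^2n_0/\mu^2$, we also have
\[
\frac{M_n^2}{\bar n}\le\frac{32}{\mu\bar n}+\frac{72\ell^2\eta_n^2}{\bar n}\le\frac{73\,\ell^2\eta_n^2}{n_0}.
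\]
Consequently $v_n\le c\,\ell^3r_n^2/(\mu^4n_0)$ for an absolute constant $c$.

We use the following inequality \citep[Theorem 3.5]{pinelis1994}. If martingale differences in a Hilbert space have deterministic bounds whose squares add up to $v$, then their sum has norm at least $x$ with probability at most $2e^{-x^2/(2v)}$. For $c_0\ge8c$ it gives
\[
\Prob(|\zeta_n|>r_n/2)\le2\exp\Big(-\frac{\mu^4n_0}{8c\,\ell^3}\Big)\le\frac{\delta}{LN}.
\]
So, with probability at least $1-\delta$, we have $|\zeta_n|\le r_n/2$ for all dates and all $n<N$. If $\nu<N$ on this event, Step 1 gives $|\Delta_\nu|\le r_\nu$ at every date, contrary to the definition of $\nu$. \qed

\subsection{Proof of Theorem \ref{thm:batch}}

We apply Theorem \ref{thm:fixed} of Appendix \ref{app:fixed}. Let $r=\sqrt\mu\,\eta/200$. For $c_1\ge800$ we have $r\ge4\ep(\eta)$. For $u\in(\C^m)^L$ with $\|u\|\le1$, define
\[
A_i(u)_l=u_l+r^{-1}\Sigma_l^{-1}G_l(X^i,\theta^\eta+ru;\eta).
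\]
By Appendix \ref{app:stable}, these maps are holomorphic near the closed unit ball. They send real points to real points. With $\theta=\theta^\eta+ru$, their mean is
\[
A(u)_l=r^{-1}\Sigma_l^{-1}\E\big[\phi_l\,(Y_{l+1}^\theta-C_l^\eta)\big].
\]
Hence \eqref{eq:bessel} and the complex form of \eqref{eq:damp} give
\begin{equation}\label{eq:Abound}
r\|A(u)\|\le\tfrac1{11}\max\{r\|u\|,\,4\ep(\eta)\}.
\end{equation}
Here we apply the lemma with radius equal to the maximum, or let the radius decrease to zero if the maximum vanishes. In particular $\|A\|\le1/11$, and the fixed point $u_0$ of $A$ satisfies $r\|u_0\|\le4\ep(\eta)/11$.

By \eqref{eq:Ybound} and $\ell\eta\le1$, we have $|Y_{l+1}^\theta-f_l^\theta|\le9+\mu^{-1/2}+r\le11\mu^{-1/2}$. Therefore $\|A_i-A\|\le M:=22\mu^{-3/2}/r$. The number $\gamma$ of Theorem \ref{thm:fixed} then satisfies $r\gamma\le c\,s_n$ for an absolute constant $c$. So \eqref{eq:warm} implies $\gamma\le1/20$ when $c_1$ is large.

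With probability at least $1-\delta$, we obtain a real fixed point $\hat u$ of $\hat A=n^{-1}\sum_iA_i$ in the unit ball. Then $\hat\theta=\theta^\eta+r\hat u$ solves $\sum_iG_l(X^i,\hat\theta;\eta)=0$ for all $l$. These are the normal equations of Algorithm \ref{alg:ls}. The matrix $I-\hat A'(\hat u)$ is invertible and block triangular, with diagonal blocks
\[
\Sigma_l^{-1}\Big(\frac1n\sum_i\phi_l(X_l^i)\phi_l(X_l^i)^\top+\omega I\Big).
\]
Each least squares problem therefore has a unique minimizer. By backward induction, $\hat\theta$ is the output of the algorithm. Finally,
\[
\|\hat\theta-\theta^\eta\|\le r\|u_0\|+3r\gamma\le\ep(\eta)+3c\,s_n .
\]
Together with \eqref{eq:eps}, this bounds the error of the critic. Since $\|\hat\theta-\theta^\eta\|\le r$, Lemma \ref{lem:stable} bounds the loss. \qed

\subsection{Proof of Theorem \ref{thm:cold}}

Order the states as $-1,0,1$. Affine regression under the uniform law maps the vector of mean responses in the three states to the vector of fitted values by the matrix
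\[
\Pi=\frac16\begin{pmatrix}5&2&-1\\2&2&2\\-1&2&5\end{pmatrix}.
\]
Let $\hat\Pi_l$ be the corresponding matrix for the empirical law at date $l$. It depends on $l$ only through its parity. Let $\hat w$ be the average of $g_L-1/2$ over the paths in state $-1$. Consider the event on which
\[
\hat w\ge w\qquad\text{and}\qquad\|\hat\Pi_l-\Pi\|_{\infty\to\infty}\le\tfrac1{48}\ \text{ for all }l .
\]
The second condition has probability tending to one as $n\to\infty$. In case (b), $\hat w=w$. In case (a), $w\le1/(10\sqrt n)$, and $\sqrt n\,\hat w$ converges in law to a centered normal variable with variance $3/4$, which exceeds $1/10$ with probability greater than $0.45$. So the event has probability at least $1/3$ once $n$ exceeds an absolute constant $n_1$. We work on this event, and show that the algorithm nearly selects the policy $\bar\pi_l=\ind_{\{X_l=1\}}$.

\emph{Step 1: the policy $\bar\pi$ confirms itself.} Let $\bar d_l(x)$ be the average of $1/2-Y_{l+1}^{\bar\pi}$ over the paths with $X_l=x$. Then $\bar d_l(-1)=-\hat w$. From the other two states, $\bar\pi$ attempts to stop at every second date, and each attempt succeeds with probability $\rho$. Let $\Gamma$ be geometric on $\{1,2,\dots\}$ with mean $1/\rho$, and define $k_j=\frac12e^{-\rho j/28}$ for all $j\ge0$. For $x\in\{0,1\}$ we have $0\le\bar d_l(x)\le k_l$, and Jensen's inequality gives
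\begin{equation}\label{eq:jensen}
\bar d_l(x)\ge\E[k_{l+2\Gamma}]-k_L\ge e^{-1/14}k_l-k_L\ge\tfrac{13}{14}k_l-\tfrac1{14}w .
\end{equation}
It follows that
\[
(\Pi\bar d_l)(1)-k_l\ge\tfrac1{12}(\hat w+k_l),\qquad
(\Pi\bar d_l)(x)-k_l\le-\tfrac13(\hat w+k_l)\ \text{ for }x=-1,0 .
\]
Since $\max_x|\bar d_l(x)|\le\hat w+k_l$, the number $(\hat\Pi_l\bar d_l)(x)-k_l$ is at least $w/16$ for $x=1$ and at most $-w/16$ otherwise.

\emph{Step 2: backward induction.} Put $\beta=e^{-w/(32\eta)}$. The assumption on $\eta$ says that $3KT\sqrt\beta\le w/64$. Suppose that $|\hat\pi_j-\bar\pi_j|\le\beta$ in every state for all $j>l$, which is vacuous for $l=L-1$. By \eqref{eq:return},
\begin{equation}\label{eq:diff}
Y_j^{\hat\pi}-Y_j^{\bar\pi}=(1-\rho\hat\pi_j)(Y_{j+1}^{\hat\pi}-Y_{j+1}^{\bar\pi})+\rho(\hat\pi_j-\bar\pi_j)(g_j-Y_{j+1}^{\bar\pi})+\rho\eta H(\hat\pi_j).
\end{equation}
Here $|g_j-Y_{j+1}^{\bar\pi}|\le1$, $\eta\le1$ and $H(\hat\pi_j)\le2\sqrt\beta$. So $|Y_{l+1}^{\hat\pi}-Y_{l+1}^{\bar\pi}|\le3KT\sqrt\beta\le w/64$ on every path.

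Define $d_l$ like $\bar d_l$, with $\hat\pi$ in place of $\bar\pi$. Then $g_l-\hat f_l=\hat\Pi_ld_l-k_l$, and $\|\hat\Pi_l\|_{\infty\to\infty}\le2$. By Step 1, $g_l-\hat f_l$ is at least $w/32$ in state $1$ and at most $-w/32$ in the other states. Hence $|\hat\pi_l-\bar\pi_l|\le\beta$, which completes the induction.

\emph{Step 3: the loss.} Equation \eqref{eq:diff} without its entropy term gives $|J(\hat\pi)-J(\bar\pi)|\le KT\beta\le w/192$. As in \eqref{eq:jensen}, the policy $\bar\pi$ loses at least $\frac{13}{14}k_0-\frac1{14}w$ from each of the initial states $0$ and $1$, compared with waiting. Therefore
\[
\Gap(\hat\pi)\ge\frac23\Big(\frac{13}{28}-\frac w{14}\Big)-\frac w{192}\ge\frac14 .
\]
This proves the theorem. \qed

\subsection{Proof of Proposition \ref{prop:td}}

Let $\xi,\xi'$ be independent fair signs, $w=2/\sqrt L\le1/2$, and $X_l=\xi+(-1)^lw\xi'$. Take $g_l=0$ for $l<L$, $g_L=\ind_{\{\xi=1\}}$, and the features $(1,x)/2$. By Lemma \ref{lem:entropy}(ii), $C_l^\eta$ is an affine function of $\xi$ with slope at most $1/2$ in absolute value. Since $|\xi-X_l/(1+w^2)|\le2w$, we get $\ep(\eta)\le w$. Moreover, $C_0^\eta\ge1$ when $\xi=1$, and $C_0^\eta=\eta b_0\le1/2$ when $\xi=-1$. Hence $\E[\xi C_0^\eta]\ge1/4$.

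Write $f_l^{\rm TD}(x)=a_l+\beta_lx$. Then $0\le\beta_{L-1}\le1/2$. Suppose $\beta_{l+1}\ge0$. The regression target at date $l$ is then $\Psi(X_{l+1})$, where $\Psi$ is nondecreasing and $\beta_{l+1}$-Lipschitz. Thus
\[
(1+w^2)\beta_l=\frac{1-w}4\big[\Psi(1+w)-\Psi(-1-w)\big]+\frac{1+w}4\big[\Psi(1-w)-\Psi(w-1)\big]
\]
lies between $0$ and $(1-w^2)\beta_{l+1}$. Consequently $\E[\xi f_0^{\rm TD}]=\beta_0\le\frac12e^{-2w^2(L-1)}\le\frac12e^{-7}$, and $\|f_0^{\rm TD}-C_0^\eta\|_2\ge\frac14-\frac12e^{-7}\ge\frac15$. \qed

\section{Fixed points of random holomorphic maps}\label{app:fixed}

Equip $(\C^m)^L$ with the norm $\|u\|=\max_l|u_l|$, and put $d=mL$. Let $\mathbb A$ be the separable Banach space of continuous maps from the closed unit ball into $(\C^m)^L$ that are holomorphic in the interior, with the supremum norm. Call such a map real if it sends real points to real points. A prime denotes the Jacobian. By Cauchy's estimate, a map of norm at most $1/4$ is a contraction of the ball of radius $1/4$, with constant $1/3$. It therefore has a unique fixed point.

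\begin{theorem}\label{thm:fixed}
Let $A_1,\dots,A_n$ be independent, identically distributed, real elements of $\mathbb A$ with mean $A$. Assume that $\|A\|\le1/8$ and $\|A_i-A\|\le M$, where $M\ge1$, and let $u_0$ be the fixed point of $A$. For $\delta\in(0,1)$ put
\[
k=\lceil20\log_2(2dn/\delta)\rceil,\qquad\gamma=100M\sqrt{k/n}.
\]
If $\gamma\le1/20$, then with probability at least $1-\delta$ the map $\hat A=n^{-1}\sum_iA_i$ has a real fixed point $\hat u$ such that $\|\hat u-u_0\|\le3\gamma$ and $I-\hat A'(\hat u)$ is invertible.
\end{theorem}

The difference $\Xi=\hat A-A$ need not be small in $\mathbb A$, and $\hat A$ need not be a contraction. We expand the fixed point and the inverse Jacobian in powers of $\Xi$, in the manner of a von Mises expansion. The series may diverge. However, their first $k$ terms decay geometrically, and this is enough to start a Newton--Kantorovich argument.

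\begin{proof}
The assumption $\gamma\le1/20$ implies $3k\le n$ and $M\le n$.

\emph{Step 1: expansions.} For $W\in\mathbb A$ with $\|W\|<1/8$, let $u(W)$ be the fixed point of $A+W$, and let
\[
Q(W)=\big(I-(A+W)'(u(W))\big)^{-1}.
\]
The map $u$ is holomorphic in $W$, as the uniform limit of the fixed point iterates, and hence so is $Q$. We have $\|u(W)\|\le1/4$ and $\|Q(W)\|\le3/2$. Write $u=\sum_{j\ge0}u_j$ and $Q=\sum_{j\ge0}Q_j$ for the expansions into homogeneous polynomials. By Cauchy's estimate, $u_j$ and $Q_j$ have norm at most $2\cdot8^j$. By the polarization formula, they are the diagonals of symmetric $j$-linear maps of norm at most $2\cdot8^jj^j/j!\le2(8e)^j$. These maps take real values at real arguments.

\emph{Step 2: the first $k$ terms.} Fix $1\le j\le k$. Let $P$ be one of the $L$ blocks of $u_j$ or one of the $d^2$ entries of $Q_j$. Let $q$ be the least even integer with $s:=jq\ge k$, so that $s\le3k$. Since $q$ is even, for real $W$ we can write $|P(W)|^q=B(W,\dots,W)$, where $B$ is an $s$-linear form of norm at most $2^q(8e)^s$. Thus
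\[
\E|P(\Xi)|^q=n^{-s}\sum_{i_1,\dots,i_s}\E B(A_{i_1}-A,\dots,A_{i_s}-A).
\]
A term vanishes if some index occurs exactly once. Every other term involves at most $s/2$ distinct indices, so there are at most $\binom n{s/2}(s/2)^s\le(ens/2)^{s/2}$ of them. Hence
\[
\E|P(\Xi)|^q\le2^q\Big(8eM\sqrt{\frac{es}{2n}}\Big)^s\le2^q(\gamma/2)^s .
\]
Markov's inequality gives $\Prob(|P(\Xi)|>2\gamma^j)\le2^{-k}$. There are at most $2kd^2$ choices of $(j,P)$, and $2kd^22^{-k}\le\delta$. The operator norm of a matrix on $(\C^m)^L$ is at most $d$ times its largest entry. So, with probability at least $1-\delta$,
\begin{equation}\label{eq:terms}
\|u_j(\Xi)\|\le2\gamma^j,\qquad\|Q_j(\Xi)\|\le2d\gamma^j,\qquad1\le j\le k .
\end{equation}
The rest of the proof is deterministic, on this event.

\emph{Step 3: the residuals.} For $\zeta\in\C$ define the polynomials
\[
\tilde u(\zeta)=\sum_{j=0}^k\zeta^ju_j(\Xi),\qquad\tilde Q(\zeta)=\sum_{j=0}^k\zeta^jQ_j(\Xi).
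\]
For $|\zeta|\le2$, \eqref{eq:terms} gives $\|\tilde u(\zeta)\|\le\frac18+\frac29<\frac12$ and $\|\tilde Q(\zeta)\|\le2d$. Also $\|A+\zeta\Xi\|\le3M$, so the Jacobian of $A+\zeta\Xi$ at $\tilde u(\zeta)$ has norm at most $6M$. The functions
\[
E_1(\zeta)=\tilde u(\zeta)-(A+\zeta\Xi)(\tilde u(\zeta)),\qquad
E_2(\zeta)=I-\tilde Q(\zeta)\big[I-(A+\zeta\Xi)'(\tilde u(\zeta))\big]
\]
are therefore holomorphic for $|\zeta|\le2$, and bounded there by $4M$ and $15dM$ respectively. Near $\zeta=0$ we have $\tilde u(\zeta)=u(\zeta\Xi)+O(\zeta^{k+1})$ and $\tilde Q(\zeta)=Q(\zeta\Xi)+O(\zeta^{k+1})$. So $E_1$ and $E_2$ vanish to order $k+1$ at zero. The Schwarz lemma yields
\[
\|E_1(1)\|\le4M2^{-k},\qquad\|E_2(1)\|\le15dM2^{-k}.
\]

\emph{Step 4: correction to an exact fixed point.} Put $\varrho=16dM2^{-k}$. Since $2^k\ge(2dn)^{20}$, we have $\varrho\le\gamma/2$. On the real closed ball of radius $\varrho$ around $\tilde u(1)$, consider
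\[
\mathcal N(u)=u-\tilde Q(1)\big(u-\hat A(u)\big).
\]
This ball lies in $\{\|u\|\le3/4\}$. There, Cauchy's estimate and $\|\hat A\|\le2M$ bound the second derivative of $\hat A$ by $128M$. Hence
\[
\|\mathcal N'(u)\|\le\|E_2(1)\|+2d\cdot128M\varrho\le(15dM+4096d^2M^2)2^{-k}\le\tfrac12 .
\]
Moreover, $\mathcal N$ moves the center by at most $2d\|E_1(1)\|\le\varrho/2$. So $\mathcal N$ is a contraction of the ball and has a fixed point $\hat u$. The matrix $I-\mathcal N'(\hat u)=\tilde Q(1)(I-\hat A'(\hat u))$ is invertible, and thus so are both of its factors. It follows that $\hat A(\hat u)=\hat u$. Finally, \eqref{eq:terms} gives $\|\hat u-u_0\|\le2\gamma/(1-\gamma)+\varrho\le3\gamma$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bayer et~al.(2021)]{bayer2021}
Bayer, C., Belomestny, D., Hager, P., Pigato, P., and Schoenmakers, J. (2021). Randomized optimal stopping algorithms and their convergence analysis. \emph{SIAM Journal on Financial Mathematics}, 12.

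\bibitem[Belomestny et~al.(2020)]{belomestny2020}
Belomestny, D., Kaledin, M., and Schoenmakers, J. (2020). Semitractability of optimal stopping problems via a weighted stochastic mesh algorithm. \emph{Mathematical Finance}, 30.

\bibitem[Bertsekas(1995)]{bertsekas1995}
Bertsekas, D.~P. (1995). A counterexample to temporal differences learning. \emph{Neural Computation}, 7.

\bibitem[Bhandari et~al.(2021)]{bhandari2021}
Bhandari, J., Russo, D., and Singal, R. (2021). A finite time analysis of temporal difference learning with linear function approximation. \emph{Operations Research}, 69.

\bibitem[Cen et~al.(2022)]{cen2022}
Cen, S., Cheng, C., Chen, Y., Wei, Y., and Chi, Y. (2022). Fast global convergence of natural policy gradient methods with entropy regularization. \emph{Operations Research}, 70.

\bibitem[Chee et~al.(2026a)]{chee2026a}
Chee, D., Frikha, N., and Li, L. (2026a). A monotone limit approach to entropy-regularized American options. arXiv:2602.18062.

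\bibitem[Chee et~al.(2026b)]{chee2026b}
Chee, D., Frikha, N., and Li, L. (2026b). Entropy-regularized penalization schemes and reflected BSDEs with singular generators. arXiv:2602.18078.

\bibitem[Dai et~al.(2024)]{dai2024}
Dai, M., Sun, Y., Xu, Z.~Q., and Zhou, X.~Y. (2024). Learning to optimally stop diffusion processes, with financial applications. arXiv:2408.09242, revised August 2025.

\bibitem[Dianetti et~al.(2024)]{dianetti2024}
Dianetti, J., Ferrari, G., and Xu, R. (2024). Exploratory optimal stopping: A singular control formulation. arXiv preprint.

\bibitem[Dong(2024)]{dong2024}
Dong, Y. (2024). Randomized optimal stopping problem in continuous time and reinforcement learning algorithm. \emph{SIAM Journal on Control and Optimization}, 62.

\bibitem[Egloff(2005)]{egloff2005}
Egloff, D. (2005). Monte Carlo algorithms for optimal stopping and statistical learning. \emph{Annals of Applied Probability}, 15.

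\bibitem[Foster et~al.(2025)]{foster2025}
Foster, D.~J., Mhammedi, Z., and Rohatgi, D. (2025). Is a good foundation necessary for efficient reinforcement learning? The computational role of the base model in exploration. In \emph{Conference on Learning Theory}.

\bibitem[Grill et~al.(2019)]{grill2019}
Grill, J.-B., Darwiche Domingues, O., M\'enard, P., Munos, R., and Valko, M. (2019). Planning in entropy-regularized Markov decision processes and games. In \emph{Advances in Neural Information Processing Systems}, 32.

\bibitem[Jia and Zhou(2022)]{jia2022}
Jia, Y. and Zhou, X.~Y. (2022). Policy evaluation and temporal-difference learning in continuous time and space: A martingale approach. \emph{Journal of Machine Learning Research}, 23.

\bibitem[Longstaff and Schwartz(2001)]{longstaff2001}
Longstaff, F.~A. and Schwartz, E.~S. (2001). Valuing American options by simulation: A simple least-squares approach. \emph{Review of Financial Studies}, 14.

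\bibitem[Pinelis(1994)]{pinelis1994}
Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22.

\bibitem[Puterman and Brumelle(1979)]{puterman1979}
Puterman, M.~L. and Brumelle, S.~L. (1979). On the convergence of policy iteration in stationary dynamic programming. \emph{Mathematics of Operations Research}, 4.

\bibitem[Tsitsiklis and Van~Roy(1999)]{tsitsiklis1999}
Tsitsiklis, J.~N. and Van~Roy, B. (1999). Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. \emph{IEEE Transactions on Automatic Control}, 44.

\bibitem[Tsitsiklis and Van~Roy(2001)]{tsitsiklis2001}
Tsitsiklis, J.~N. and Van~Roy, B. (2001). Regression methods for pricing complex American-style options. \emph{IEEE Transactions on Neural Networks}, 12.

\bibitem[Wang et~al.(2020)]{wang2020}
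Wang, H., Zariphopoulou, T., and Zhou, X.~Y. (2020). Reinforcement learning in continuous time and space: A stochastic control approach. \emph{Journal of Machine Learning Research}, 21.

\bibitem[Zanger(2013)]{zanger2013}
Zanger, D.~Z. (2013). Quantitative error estimates for a least-squares Monte Carlo algorithm for American option pricing. \emph{Finance and Stochastics}, 17.

\bibitem[Zanger(2020)]{zanger2020}
Zanger, D.~Z. (2020). General error estimates for the Longstaff--Schwartz least-squares Monte Carlo algorithm. \emph{Mathematics of Operations Research}, 45.

\end{thebibliography}

\end{document}
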